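# A Short Proof of the Penalty Error Bound for Absolute-Value Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, and Yang approximate an absolute-value linear complementarity problem by a penalized equation with parameter $\lambda>1$ and exponent $1/\ell$, $\ell\ge1$. They bound the error by $C\lambda^{-\ell/2}$ when $A-I$ is positive definite and the off-diagonal entries of $A$ are nonpositive. We prove this theorem, under the same assumptions and with an explicit constant, from one comparison with a shifted solution. The same comparison gives the sharp order $\lambda^{-\ell}$. We also show that their generalized Newton iteration terminates from every starting point if $\ell=1$ and $A$ is positive definite, with singular values exceeding 1 and nonpositive off-diagonal entries. For $\ell>1$, or without the sign condition, the iteration can cycle.

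## 1. Introduction

For a mapping $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\le0,\qquad F(x)\le0,\qquad F(x)^Tx=0. \tag{1}$$

General accounts can be found in [1]. Noor et al. [2] introduced the case

$$F(x)=Ax-|x|-b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{2}$$

which is called the absolute-value linear complementarity problem, or AVLCP$(A,b)$. Li, Han, and Yang [3] replace it by the penalized equation

$$Ax_\lambda-|x_\lambda|+\lambda[x_\lambda]_+^{1/\ell}=b,\qquad \lambda>1,\quad \ell\ge1. \tag{3}$$

Their approximation theorem [3, Theorem 10] assumes that $A-I$ is positive definite and that $A$ has nonpositive off-diagonal entries. It states that the solution $x^*$ of AVLCP$(A,b)$ satisfies

$$\|x^*-x_\lambda\|\le C\lambda^{-\ell/2}, \tag{4}$$

with $C$ independent of $n$, $x^*$, $x_\lambda$, and $\lambda$. They then apply a generalized Newton method to (3).

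Estimates of this kind go back to the power penalty method of Wang and Yang [4] for linear problems. Huang and Wang [5], Wang and Yang [6], and Tian, Hu, and Yang [7] treated nonlinear problems, and [6] obtains an improved rate for strongly monotone Lipschitz mappings. The proofs for power penalties that we know have at least two stages. One first bounds the violation $[x_\lambda]_+$, and then estimates the remaining error through a variational inequality. In [3] the first stage uses a block decomposition of $A$, Hölder's inequality, and the equivalence of norms.

In this paper both stages are replaced by one observation. Put $y=-F(x^*)$. At the shifted point $x^*+(y/\lambda)^\ell$, the penalty term equals $y$ exactly. Since that term is nondecreasing, (4) follows by comparing its values at this point and at $x_\lambda$. No preliminary bound on $x_\lambda$ or $[x_\lambda]_+$ is needed.

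The closest argument known to us is that of Chouly and Hild [8, Section 3.3] for contact problems with a linear penalty. They keep the exact multiplier in the error equation and reach an analogue of our inequality (9) for $\ell=1$ by expanding and regrouping terms. Shifting a penalty by the multiplier divided by the parameter is also the idea behind Powell's method [9]. Our contribution is to use the nonlinear shift as a comparison point, which handles every $\ell\ge1$ in one step.

The second claim of [3] is global and superlinear convergence of the Newton method when $A$ is positive definite and its singular values exceed 1. This claim is false in that generality, so we do not prove it as announced. We prove finite termination of the Newton iteration for $\ell=1$, the value used in all the experiments of [3], under the additional sign condition on $A$. Examples show that neither restriction can be dropped.

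Section 2 fixes the notation, and Section 3 proves the error bound. Section 4 treats the Newton method, and Section 5 contains the examples.

## 2. Preliminaries

Inequalities, absolute values, powers, and $[x]_+=\max\{x,0\}$ are understood componentwise. We write $\|\cdot\|_q$ for the $q$-norm, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A matrix $A$, not necessarily symmetric, is *positive definite* if $x^TAx>0$ for all $x\ne0$. The assumptions of [3] are the following:

- **(A1)** There is $\gamma>1$ such that $x^TAx\ge\gamma\|x\|^2$ for all $x$.
- **(A2)** $a_{jj}>0$ for all $j$, and $a_{jm}\le0$ for $j\ne m$.

Since $\||u|-|v|\|\le\|u-v\|$, under (A1) the mapping (2) satisfies

$$(u-v)^T\big(F(u)-F(v)\big)\ge(\gamma-1)\|u-v\|^2,\qquad \|F(u)-F(v)\|\le(\|A\|+1)\|u-v\|. \tag{5}$$

A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [1, Theorem 2.3.3]. Hence $x^*$ and $x_\lambda$ exist and are unique under (A1). This fact plays no part in the proof of the error bound.

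## 3. The Error of the Penalized Equation

**Theorem 1.** *Assume (A1) and (A2), and let $\lambda>1$ and $\ell\ge1$. If $x^*$ solves AVLCP$(A,b)$ and $x_\lambda$ solves (3), then*

$$\|x^*-x_\lambda\|\le\frac{C_1}{\lambda^{\ell/2}},\qquad C_1=\left(\frac{\|[b]_+\|_{\ell+1}^{\ell+1}}{\gamma-1}\right)^{1/2}, \tag{6}$$

*and*

$$\|x^*-x_\lambda\|\le\frac{C_2}{\lambda^{\ell}},\qquad C_2=\frac{\|A\|+1}{\gamma-1}\,\|[b]_+\|_{2\ell}^{\ell}. \tag{7}$$

*Proof.* Put
$$P(x)=\lambda[x]_+^{1/\ell},\qquad y=-F(x^*)\ge0,\qquad w=(y/\lambda)^\ell,\qquad e=x_\lambda-x^*.$$
If $y_j>0$, then $x_j^*=0$ by complementarity, and (A2) gives $y_j=b_j-\sum_{m\ne j}a_{jm}x_m^*\le b_j$. If $y_j=0$, then $w_j=0$ and $x_j^*\le0$. Therefore

$$y\le[b]_+,\qquad P(x^*+w)=y. \tag{8}$$

By (3) and (8),
$$d:=F(x_\lambda)-F(x^*)=y-P(x_\lambda)=P(x^*+w)-P(x^*+e).$$
As $P$ acts on each component by a nondecreasing function, $(w-e)^Td\ge0$. Together with (5), this gives

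$$(\gamma-1)\|e\|^2\le e^Td\le w^Td. \tag{9}$$

Since $w\ge0$ and $d\le y$, we have $w^Td\le w^Ty=\lambda^{-\ell}\|y\|_{\ell+1}^{\ell+1}$. With $0\le y\le[b]_+$, this proves (6).

By (5), we also have $w^Td\le\lambda^{-\ell}\|y\|_{2\ell}^\ell(\|A\|+1)\|e\|$, which proves (7). $\square$

Estimate (6) is [3, Theorem 10]. Its constant depends only on $\gamma$, $\ell$, and the norm $\|[b]_+\|_{\ell+1}$. The constant obtained in [3] involves $\gamma$, $\ell$, $\|b\|_{\ell+1}$, and also the Frobenius norm of $A$. The first part of (8) is a discrete form of the Lewy–Stampacchia inequality [10].

The following remarks are complements and are not needed for Theorem 1.

*Remark 2 (the order is sharp).* Equation (3) gives $\lambda^\ell[x_\lambda]_+=(-F(x_\lambda))^\ell$, which tends to $y^\ell$ as $\lambda\to\infty$. Moreover, $[x_\lambda]_+\le|e|$ because $x^*\le0$. Hence

$$\liminf_{\lambda\to\infty}\lambda^\ell\|x^*-x_\lambda\|\ge\|y\|_{2\ell}^\ell. \tag{10}$$

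Thus (7) has the exact order if $y\ne0$. If $y=0$, then $x_\lambda=x^*$ by (9). The exponent $\ell$ is already implicit in [3], where it is weakened to $\ell/2$ in formula (24).

*Remark 3 (the role of (A2)).* The sign condition served only to bound $y$. Under (A1) alone, $y=b-(A+I)x^*$ and $y^Tx^*=0$ give $(\gamma+1)\|x^*\|\le\|b\|$. Therefore
$$\|y\|\le K:=\Big(1+\frac{\|A\|+1}{\gamma+1}\Big)\|b\|.$$
Since $\|y\|_q\le\|y\|$ for $q\ge2$, both (6) and (7) hold without (A2) if the norms of $[b]_+$ are replaced by $K$.

*Remark 4 (uniformity as $\gamma\to1$).* The constant in [3] stays bounded as $\gamma\to1$, whereas $C_1$ need not. Bringing back a bound on the violation, as in [3, 4], removes all dependence on $A$ and $\gamma$. Let $p=[x_\lambda]_+$, $r=1+1/\ell$, and $B=\|[b]_+\|_{\ell+1}$. Complementarity, (8), and Hölder's inequality give
$$e^Td\le p^Ty-\lambda\|p\|_r^r\le B\|p\|_r-\lambda\|p\|_r^r.$$
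Also $Ae=d+|x_\lambda|-|x^*|$, and $(t-s)(|t|-|s|)\le[t]_+^2$ whenever $s\le0$. Hence
$$\|p\|^2\le\|e\|^2\le e^TAe\le\|p\|^2+B\|p\|_r-\lambda\|p\|_r^r.$$
Comparing the two ends gives $\|p\|\le\|p\|_r\le(B/\lambda)^\ell$. Substituting back, we obtain (4) with $C=(B^{2\ell}+B^{\ell+1})^{1/2}$.

## 4. The Generalized Newton Method and Its Convergence

Fix $\sigma\in[0,1]$ and let $D(x)=\operatorname{diag}(\operatorname{sign}x)$. Let $D'(x)$ be the diagonal matrix whose $j$th entry is $0$, $\sigma$, or $x_j^{1/\ell-1}/\ell$, according as $x_j$ is negative, zero, or positive. The Newton iteration of [3] for (3) is

$$\big[A-D(x^i)+\lambda D'(x^i)\big]x^{i+1}=b+\lambda\Big(\frac1\ell-1\Big)[x^i]_+^{1/\ell}. \tag{11}$$

It is used within the following scheme.

**Algorithm 5** (after [3, Algorithm 11]).

*Step 1.* Choose $\varepsilon>0$, $\lambda_0>1$, $\mu>1$, and a starting point. Set $k=0$.

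*Step 2.* Run (11) with $\lambda=\lambda_k$ until two successive iterates coincide. Call the result $\bar x_k$.

*Step 3.* Stop if $\|[\bar x_k]_+\|\le\varepsilon$. Otherwise set $\lambda_{k+1}=\mu\lambda_k$, take $\bar x_k$ as the new starting point, increase $k$ by one, and return to Step 2.

The inner stopping test in [3] asks for equal sign patterns and a small step. For $\ell=1$ it returns the same point as Step 2.

The rate statements [3, Theorems 17, 19, 21, and 22] each assume an inequality of the form
$$\|(A+\lambda_kD')^{-1}\|<\frac1{c+\tau(1+\|D'\|)},\qquad c\ge1,$$
where $\tau\ge\lambda_k$ is a power of $\lambda_k$. The left side is at least $1/(\|A\|+\lambda_k\|D'\|)$, so this inequality forces $\lambda_k<\|A\|$. It cannot hold for all large $\lambda_k$, or along an infinite run of the algorithm. In that sense those four statements are vacuous. We work instead with conditions on $A$ alone.

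### 4.1. Termination for a Fixed Penalty Parameter

For piecewise linear systems with $M$-matrices, termination in $O(n)$ steps is known from the monotonicity of the Newton iterates [11–13]. In (11), however, the slope $\lambda\sigma$ assigned to $-|t|+\lambda[t]_+$ at $t=0$ need not lie between the one-sided slopes $1$ and $\lambda-1$. We therefore start from the familiar alternative that the iteration either terminates or cycles [14], and exclude cycles directly. This gives a weaker bound on the number of steps but covers every $\sigma$.

We first record a standard $M$-matrix fact.

**Lemma 6.** *Let $A$ be positive definite, satisfy (A2), and have singular values exceeding 1. If $\delta\ge0$ and $(A-I)\delta\le0$, then $\delta=0$.*

*Proof.* Put $z=\delta-A^{-1}\delta$, so that $Az\le0$. By (A2), $[z]_+^TA[z]_+\le[z]_+^TAz\le0$, and hence $z\le0$. Thus $0\le\delta\le A^{-1}\delta$. Since $\|A^{-1}\|<1$, it follows that $\delta=0$. $\square$

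**Theorem 7.** *Let $\ell=1$ and let $A$ be as in Lemma 6. For every $\lambda>1$ and $\sigma\in[0,1]$, equation (3) has a unique solution. Iteration (11) is well defined and reaches this solution from any starting point in at most $3^n$ steps.*

*Proof.* With $M=A-I$, iteration (11) reads $(M+E(x^i))x^{i+1}=b$. Here $E(x)$ is diagonal, and its entry $E_j(x)$ is $2$, $1+\lambda\sigma$, or $\lambda$, according as $x_j$ is negative, zero, or positive. By (A2),

$$u\le\delta,\quad u_j=\delta_j\quad\Longrightarrow\quad(M\delta)_j\le(Mu)_j. \tag{12}$$

Suppose that $(M+E(x))v=0$. Applying (12) with $\delta=|v|$ and $u=\pm v$ gives $(M|v|)_j\le-E_j(x)|v_j|\le0$ for each $j$. So $v=0$ by Lemma 6.

The map $N(x)=(M+E(x))^{-1}b$ is therefore well defined, and its fixed points are exactly the solutions of (3). It takes at most $3^n$ values. Hence its set $Z$ of periodic points is finite and nonempty, and every orbit enters $Z$ within $3^n$ steps. It remains to show that $Z$ is a single point.

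Put $\delta_j=\max_{x\in Z}x_j-\min_{x\in Z}x_j$. Fix $j$, and choose $x,z\in Z$ attaining this maximum and minimum. Write $x=N(x')$ and $z=N(z')$ with $x',z'\in Z$. By (12),
$$(M\delta)_j\le\big(M(x-z)\big)_j=E_j(z')z_j-E_j(x')x_j.$$
If $z_j\le0\le x_j$, the right side is nonpositive. Otherwise the $j$th components of all points of $Z$ have the same sign. Then $E_j(z')=E_j(x')$, and the right side equals $-E_j(x')\delta_j\le0$. Thus $M\delta\le0$, and Lemma 6 gives $\delta=0$. $\square$

Finite termination includes global and superlinear convergence of (11) for each fixed $\lambda$.

### 4.2. Convergence as the Penalty Parameter Increases

**Theorem 8.** *Assume (A1), (A2), and $\ell=1$. From any starting point, Algorithm 5 stops after finitely many linear solves, and*
$$\|\bar x_k-x^*\|\le C_2\lambda_0^{-1}\mu^{-k}.$$
*If the test in Step 3 is omitted and $F(x^*)\ne0$, the error is of exact order $\mu^{-k}$. In that case $\{\bar x_k\}$ does not converge superlinearly.*

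*Proof.* By (A1), the singular values of $A$ are at least $\gamma>1$. Theorem 7 shows that Step 2 ends with $\bar x_k=x_{\lambda_k}$, and (7) gives the estimate. Since $\|[\bar x_k]_+\|\le\|\bar x_k-x^*\|$, the stopping test is eventually met. The last assertion follows from (10). $\square$

## 5. Numerical Examples

The first example illustrates the shift used in Theorem 1. The other two explain the restrictions in Theorem 7.

*Example 1.* In [3, Example 3], where $\ell=1$, one finds $y=(0,3,0,0,2,0)^T$. At $\lambda=10\cdot2^{19}$, the nonzero components of $w=y/\lambda$ are approximately $5.722\times10^{-7}$ and $3.815\times10^{-7}$. They agree with the positive components reported in [3, Table 3].

*Example 2 (cycling for $\ell>1$).* Let $n=1$, $A=15$, and $b=1$, so that (A1) and (A2) hold. Iteration (11) sends every negative point to $1/16$. It sends $1/16$ to a negative point whenever
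$$\lambda(1-1/\ell)\,16^{-1/\ell}>1.$$
Hence it has a cycle for every $\ell>1$ and all sufficiently large $\lambda$. For $\ell=2$ and $\lambda=10$, the cycle is
$$\frac1{16}\ \longmapsto\ -\frac1{136}\ \longmapsto\ \frac1{16}.$$

*Example 3 (cycling for $\ell=1$ without (A2)).* Armijo, Bello-Cruz, and Haeser [14, Example 1] consider
$$T=\frac1{100}\begin{pmatrix}32&-26&21\\-26&33&-23\\21&-23&17\end{pmatrix},\qquad c=\frac1{100}\begin{pmatrix}18\\-48\\30\end{pmatrix},$$
where $T$ is positive definite. They show that the iteration $(T+D([x^i]_+))x^{i+1}=c$ cycles through three points with sign patterns $(-,+,+)$, $(+,-,+)$, and $(-,-,-)$.

Take $A=(\lambda-2)T-I$ and $b=(\lambda-2)c$, with $\lambda$ so large that (A1) holds. At points without zero components, (11) with $\ell=1$ coincides with their iteration. It therefore has the same cycle.

## 6. Conclusion

Under (A1) and (A2), comparing the penalty term at $x_\lambda$ and at $x^*+(-F(x^*)/\lambda)^\ell$ proves the error bound of [3] and its sharp form for all $\ell\ge1$. Under the same assumptions and for $\ell=1$, each penalized equation is solved exactly in finitely many Newton steps, and the penalized solutions approach $x^*$ at a geometric rate. For $\ell>1$, or without (A2), the Newton iteration needs a safeguard to be globally convergent.
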